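# THE CONSTANT STEPSIZE THRESHOLD OF BERTSEKAS'S AVERAGE COST VALUE ITERATION CANNOT BE APPROXIMATED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas's value iteration method for finite average cost problems with a common recurrent state converges from every initial condition if its stepsize is below a problem-dependent threshold. We show that, for constant stepsizes and without the optional projection on error bounds, no algorithm can approximate the best threshold. Given a Turing machine and a rational $\gamma_0\in(0,2]$, we construct a problem with rational data on which the Jacobi version converges for every stepsize in $(0,2]$ other than $\gamma_0$. For $\gamma_0$ it converges from every initial condition if and only if the machine halts from every configuration. Convergence is therefore undecidable for each fixed rational stepsize in $(0,2]$. Moreover, let $\overline N$ be the largest expected time to reach the recurrent state. Every algorithm that outputs valid thresholds outputs at most $\overline N^{-2}\log\overline N$ on infinitely many problems for which all stepsizes in $(0,2]$ work. The exponent 2 is best possible. The impossibility results also hold for the Gauss–Seidel version, with $(0,1]$ in place of $(0,2]$.

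**Key words.** dynamic programming, average cost, value iteration, stepsize, undecidability

**AMS subject classifications.** 90C40, 49L20, 03D35

## 1. Introduction.

Consider a Markovian decision problem with states $1,\dots,n$, finite control sets $U(i)$, transition probabilities $p_{ij}(u)$, and stage costs $g(i,u)$. The objective is the long-run average cost. We work under the hypothesis of [Ber98].

*Assumption 1:* Under each stationary policy there is exactly one recurrent class, and it contains state $n$.

Let $N_\mu(i)$ be the expected first positive time at which the stationary policy $\mu$ visits $n$, starting from $i$, and define

$$\overline N=\max_{\mu,i}N_\mu(i),\qquad F_i(h)=\min_{u\in U(i)}\Big[g(i,u)+\sum_{j=1}^{n-1}p_{ij}(u)h(j)\Big].$$

The mapping $F$ belongs to a stochastic shortest path problem and is a weighted sup-norm contraction. The optimal average cost $\lambda^*$ and a vector $h^*$ form the unique solution of $h(i)=F_i(h)-\lambda$ with $h(n)=0$. Bertsekas [Ber98] proposed to find them by the iteration

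$$h^{k+1}(i)=F_i(h^k)-\lambda^k,\qquad i=1,\dots,n,\tag{1}$$

$$\lambda^{k+1}=\lambda^k+\gamma h^{k+1}(n).\tag{2}$$

We call a constant stepsize $\gamma>0$ *admissible* for a problem if (1)–(2) converges to $(h^*,\lambda^*)$ from every $(h^0,\lambda^0)\in\Re^{n+1}$.

By [Ber98, Props. 1 and 3], all sufficiently small stepsizes are admissible, both for (1)–(2) and for its Gauss–Seidel version. The threshold supplied by the proof is very small, whereas the experiments in that paper start from $\gamma=1$, and stepsize selection is proposed there as a subject for research. It is natural to hope for a sharper convergence theorem that recognizes the problems on which large stepsizes are safe.

We show that no such theorem can come close to the true threshold on all problems, if its threshold is computable from the data. An elementary argument shows that every $\gamma<\overline N^{-2}$ is admissible. We prove that every computable threshold falls essentially to this level on some problems where *every* constant stepsize up to 2 is admissible.

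Admissibility is also undecidable for each fixed rational $\gamma\in(0,2]$. The case $\gamma=1$ is of particular interest. As observed in [Ber98], the method then differs from White's relative value iteration [Whi63] only in the order of its two updates. White's method converges on all the problems that we construct for (1)–(2), because they are unichain and aperiodic [Put94, section 8.5].

Later work on the method includes acceleration schemes [ShL08], two-timescale learning versions [ABB01], [HaB22], and risk-sensitive analogues [APS26]. Under Assumption 1 the problem can also be reduced to a discounted one with modulus $1-1/\overline N$ [AGQS19]. For ordinary value iteration, computing an optimal finite-horizon decision is EXPTIME-complete [BKNPS19], while several reachability questions are decidable [VaW25]. We know of no earlier hardness result for the convergence of (1)–(2).

The closest results are those of [BBKPT01] and [BBKT01], where stability of piecewise affine and saturated linear systems is shown to be undecidable. Following those papers, we reduce from Hooper's mortality problem [Hoo66], using the encoding of tapes by real numbers from [Moo90] and [KCG94]. We also represent signed quantities relative to a common offset, as is done in [BKNPS19].

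These tools leave two difficulties. First, $F$ is monotone, concave, and contracting, so any computation carried out by $F$ alone dies away. We regenerate the computation through a resonance in the scalar update (2). Second, a statement about thresholds requires control of all the other stepsizes. We obtain it by making the iteration compare its own stepsize with $\gamma_0$.

Section 2 states the main result and derives its consequences. Section 3 gives the construction, section 4 analyzes it, and section 5 treats the Gauss–Seidel version.

## 2. The main result and its consequences.

A configuration of a Turing machine consists of a state, a head position, and arbitrary contents of a two-way infinite tape. The machine is *mortal* if it halts from every configuration. Hooper's theorem [Hoo66] states that mortality is undecidable. We may restrict attention to machines with at least one transition. A *rational problem* is a problem that has rational data and satisfies Assumption 1.

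PROPOSITION 1. *From a Turing machine $\mathcal M$ one can compute an integer $C_{\mathcal M}$. From $\mathcal M$ and a rational $\gamma_0\in(0,2]$ one can then compute a rational problem with*

$$\gamma_0^{-1/2}\le\overline N\le C_{\mathcal M}\gamma_0^{-1/2}\tag{3}$$

*for which the following hold.*

(a) *Every $\gamma\in(0,2]$ with $\gamma\ne\gamma_0$ is admissible.*

(b) *If $\mathcal M$ is mortal, then $\gamma_0$ is admissible.*

(c) *If $\mathcal M$ is not mortal and $\gamma=\gamma_0$, then $\lambda^k$ fails to converge from some initial condition.*

*In cases* (a) *and* (b) *convergence is geometric. All costs are zero, $p_{nn}>0$, and at most three states have more than one control.*

A *stepsize rule* is an algorithm that returns, for every rational problem, a rational $\overline\gamma>0$ such that all $\gamma\in(0,\overline\gamma]$ are admissible. Its running time is unrestricted.

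PROPOSITION 2. (a) *For each fixed rational $\gamma\in(0,2]$, it is undecidable whether $\gamma$ is admissible for a given rational problem.*

(b) *Let $\alpha:\mathbb N\to\mathbb N$ be computable, nondecreasing, and unbounded. For every stepsize rule there are rational problems, with $\overline N$ arbitrarily large, for which all $\gamma\in(0,2]$ are admissible but the rule returns*

$$\overline\gamma\le\alpha(\lfloor\overline N\rfloor)/\overline N^2 .$$

*Proof.* Part (a) follows from Proposition 1 and Hooper's theorem.

For (b), fix an integer $m_0\ge1$. Given $\mathcal M$, find $m\ge m_0$ with $\alpha(m)\ge C_{\mathcal M}^2$, and apply Proposition 1 with $\gamma_0=m^{-2}$. By (3), $\overline N\ge m$ and $\gamma_0\le\alpha(\lfloor\overline N\rfloor)/\overline N^2$. If $\mathcal M$ is not mortal, the rule must return $\overline\gamma<\gamma_0$. If it returned $\overline\gamma\ge\gamma_0$ for every mortal machine, it would decide mortality. So it returns $\overline\gamma<\gamma_0$ for some mortal machine. □

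The exponent 2 in part (b) cannot be increased. This follows from a standard estimate for delay equations, which we include for completeness.

PROPOSITION 3. *Under Assumption* 1, *every positive $\gamma<\overline N^{-2}$ is admissible.*

*Proof.* We have $F(h^k)-F(h^*)=P_k(h^k-h^*)$, where row $i$ of $P_k$ is a convex combination of the vectors $(p_{i1}(u),\dots,p_{i,n-1}(u),0)$. The vector $N(i)=\max_\mu N_\mu(i)$ satisfies $P_kN\le N-\mathbf 1\le(1-1/\overline N)N$. Hence $x_k=\lambda^k-\lambda^*$ satisfies

$$x_{k+1}=x_k-\gamma\sum_{t=0}^kq_{kt}x_{k-t}+o(1),\qquad q_{kt}=(P_k\cdots P_{k-t+1}\mathbf 1)_n .$$

Here $q_{k0}=1$, $q_{kt}\le\overline N(1-1/\overline N)^t$, and, by telescoping, $\sum_{t\ge s}q_{kt}\le\overline Nq_{ks}$. Thus $R_k=\sum_tq_{kt}$ lies in $[1,\overline N]$, and $\sum_ttq_{kt}\le\overline NR_k$.

Let $X_k=\max_{j\le k}|x_j|$. Write $x_k-x_{k-t}$ as a sum of increments and use $|x_{j+1}-x_j|\le\gamma\overline NX_j+o(1)$. This gives

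$$|x_{k+1}|\le\big(1-\gamma R_k+\gamma^2\overline N^2R_k\big)X_k+o(1)\le cX_k+o(1),$$

where $c=1-\gamma(1-\gamma\overline N^2)<1$. So $x_k$ is bounded. Since $q_{kt}$ decays geometrically in $t$, uniformly in $k$, the same estimate gives $\limsup|x_k|\le c\limsup|x_k|$. Therefore $\lambda^k\to\lambda^*$, and then $h^k\to h^*$ because $F$ is a contraction. □

## 3. Construction of the problem.

One slow state, together with the update (2), will form a lightly damped oscillator. Three decision states feed two signals into it. The signal $v$ writes successive configurations of $\mathcal M$ onto the oscillation as a small modulation. The signal $s$ cancels the damping, but it does so exactly only when $\gamma=\gamma_0$ and the modulation describes a valid computation.

The letter $C$ denotes absolute constants, which may change from line to line. Four rational parameters are chosen in the following order:

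1. a small absolute constant $\kappa\in(0,1/200]$;
2. a number $M\ge1$ that depends only on $\mathcal M$, with which we set $\delta=1/(4M)$;
3. an integer $T$ such that $\Lambda=T\sqrt{\gamma_0}$ exceeds a large absolute multiple of $M/\kappa$;
4. a number $\epsilon>0$, subject to finitely many upper bounds that are computable from the preceding data.

### 3.1. Formulas and machines.

A *formula* is an expression built from rational linear forms by sums, minima, maxima, and rational multiples. The *size* of a linear form is the sum of the absolute values of its coefficients. Size is additive under sums, minima, and maxima, and multiplication by $c$ multiplies it by $|c|$. We use two facts.

(F1) A finite union of rational polyhedral cones is the zero set of a nonnegative formula. To see this, add the constraint violations for each cone and minimize over the cones.

(F2) A formula of size at most $M$ equals $\phi-\psi$, where $\phi$ and $\psi$ are minima of finitely many rational linear forms. Moreover, there are rational $M_j\ge0$ with $\sum_jM_j\le M$ such that, in each of these forms, the coefficient of the $j$th variable has absolute value at most $M_j$. This follows by induction from the identity

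$$\min(\phi_1-\psi_1,\phi_2-\psi_2)=\min(\phi_1+\psi_2,\phi_2+\psi_1)-(\psi_1+\psi_2).$$

PROPOSITION 4. *From $\mathcal M$ one can compute finitely many disjoint compact rational boxes $K_l\subset\{1\}\times[0,\infty)^3$, rational matrices $\Phi_l$ with first row $(1,0,0,0)$, and formulas $f=(f_1,\dots,f_4)$ such that*

$$f(tx)=t\Phi_lx\qquad\forall\ x\in K_l,\ t\in\Re.$$

*The machine is not mortal if and only if there is a run, that is, an infinite sequence with $x^m\in K_{l_m}$ and $x^{m+1}=\Phi_{l_m}x^m$.*

*Proof.* Let the alphabet be $\{0,\dots,\sigma-1\}$. The maps $\psi_a(\xi)=(2a+\xi)/(2\sigma)$ send $[0,1]$ onto disjoint intervals $I_a\subset[0,1]$. Encode a word $a_0a_1\cdots$ by $\sum_j2a_j(2\sigma)^{-j-1}$, so that $\psi_a$ prepends the letter $a$. Encode a configuration by $(1,q,\xi,\xi')$, where $q$ is the number of the state, $\xi$ encodes the tape to the left of the head, and $\xi'$ encodes the rest.

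Take the boxes $\{1\}\times\{q\}\times I_a\times I_{a'}$ for which $(q,a')$ has a transition. On each box, a move removes and prepends known letters, so it is given by a matrix $\Phi_l$. A nonhalting configuration thus gives a run.

Conversely, decode $\xi\in[0,1]$ recursively: as $a$ followed by the word of $\psi_a^{-1}(\xi)$ if $\xi\in I_a$, and as $000\cdots$ if $\xi$ lies in no $I_a$. On the boxes, decoding commutes with moves. So a run gives a nonhalting configuration.

Finally, by (F1), let $\chi_l\ge0$ vanish exactly on the cone generated by $K_l$. It is bounded away from zero on the other boxes. For large rational $c$, the componentwise minimum $\tilde f(x)=\min_l[\Phi_lx+c\chi_l(x)\mathbf 1]$ therefore equals $\Phi_lx$ on $K_l$. Set $f(x)=\tilde f(x^+)-\tilde f(x^-)$. □

### 3.2. Filters.

Let $z$ be the backward shift, $(zx)_k=x_{k-1}$. For a Laurent polynomial $U=\sum_tU_tz^t$, write $|U|_1=\sum_t|U_t|$ and $|U|_\infty=\max_t|U_t|$. Put $\beta=1-1/T$, and define $\theta\in(0,2\pi/3]$ and $\omega$ by

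$$(1+\beta)(1-\cos\theta)=\gamma_0,\qquad\omega=\exp(\mathrm i\theta).$$

Then $\cos\theta$ is rational and $\sqrt{\gamma_0}\le\theta\le2\sqrt{\gamma_0}$.

The only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$ [Niv56]. So $\theta/\pi$ is irrational except for at most five values of $T$. We take for $T$ the least multiple of 8 that is large enough and is not one of these values. Then $\Lambda$ is bounded in terms of $\mathcal M$ alone.

Define

$$Z=z^{-1}(1-z)(1-\beta z),\qquad R=z^{-1}(1-\omega z)(1-\overline\omega z),$$

$$A=1+\frac Z{\gamma_0}=\frac{1+\beta}{2\gamma_0}R+\frac{z^{-1}-z}{2T\gamma_0}.\tag{4}$$

A *tone* is a real solution of $Rc=0$, that is, a multiple of $\cos(k\theta+\varphi)$ for some $\varphi$. A real filter that takes the value 1 at $\omega$ leaves tones unchanged. Also let

$$\Pi_L=\Big(\frac{1+z+\dots+z^{L-1}}L\Big)^3,\qquad Q=\kappa z^2\Pi_T,\qquad W=AQ.$$

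PROPOSITION 5. (a) *$W$ is supported in $[1,3T]$, with $W(1)=\kappa$ and $0\le W_t\le2\kappa/T$. For $T<t\le2T$ we have $W_t\ge\kappa/(3T)$.*

(b) *There are rational Laurent polynomials $S_t$, for integer $t$, and $B$, supported in $[t-T,t+T]$ and $[T+2,2T-1]$, respectively, with*

$$S_t(\omega)=B(\omega)=1,\qquad|S_t|_1\le8,\quad|B|_1\le8,\qquad\max_{|z|=1}|B(z)|\le1 .$$

*Furthermore, $D=(z^{-1}-z)B/(2T\gamma_0)$ satisfies*

$$|AB|_\infty+|D|_\infty\le\frac C{\Lambda T},\qquad|(1-z)D|_\infty\le\frac C{T^2}.\tag{5}$$

*Proof.* (a) We have $|\Pi_L|_\infty\le L^{-1}$ and $|(1-z)\Pi_L|_\infty\le L^{-2}$. The coefficients of $(1-z)^2\Pi_L$ are $L^{-3}$, $-2L^{-3}$, $L^{-3}$ on three consecutive blocks of length $L$. Now

$$ZQ=\kappa\big[z(1-z)^2\Pi_T+T^{-1}z^2(1-z)\Pi_T\big].$$

So $ZQ$ is supported in $[1,3T]$, its coefficients are at most $3\kappa/T^3$ in absolute value, and they are nonnegative outside $(T,2T]$. On $(T,2T]$ we have $Q_t\ge\kappa/(2T)$. The claims follow when $\Lambda\ge5$.

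(b) Let $m$ be the least integer with $m\theta\ge\pi/6$. Then $\sin m\theta\ge1/2$, and $3m\le9/\theta\le T/8$ for large $\Lambda$. Set

$$X=\frac{z^m-z^{-m}}{2\sin m\theta},\qquad O=\frac{3X+X^3}2,\qquad S_t=z^t(\cos t\theta-O\sin t\theta).$$

The coefficients of $S_t$ are rational, because $\cos t\theta$, $\sin t\theta/\sin\theta$, and $\sin^2\theta$ are rational for all integers $t$. Also $|O|_1\le7$.

On the unit circle, $X=\mathrm ix$ with $x\in[-2,2]$, so $O=\mathrm i(3x-x^3)/2$ is imaginary and has modulus at most 1. At $\omega$ it equals $\mathrm i$. Hence $|S_t|\le1$ on the circle and $S_t(\omega)=1$.

Let $V=z^{5T/4}\Pi_{T/8}$ and $B=\sum_tV_tS_t$. This is a convex combination of the $S_t$, supported in $[9T/8,14T/8]$. It remains to prove (5). We have

$$B=\tfrac12(1+\mathrm iO)V(\omega z)+\tfrac12(1-\mathrm iO)V(\overline\omega z),$$

and $|(1-\omega z)^jV(\omega z)|_\infty\le CT^{-j-1}$ for $j=0,1,2$. Both $1-z$ and $1-\overline\omega z$ differ from $1-\omega z$ by a multiple of $z$ of modulus at most $2\theta$, and $1/T\le\theta$. The same holds for the conjugate term. Therefore

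$$|(1-z)B|_\infty\le C\theta/T,\qquad|(1-z)^2B|_\infty\le C\theta^2/T,\qquad|RB|_\infty\le C\theta/T^2.$$

These bounds, (4), and $\theta\le2\sqrt{\gamma_0}$ give (5). □

Set

$$W^1=\frac W3+\frac{AB}\delta,\qquad W^2=\frac W3+\frac D\delta,\qquad W^0=W-W^1-W^2 .$$

Both $AB$ and $D$ are supported in $(T,2T]$. By Proposition 5 and the choice of $\Lambda$, all coefficients of $W^0,W^1,W^2$ are nonnegative, and $|AB|_1\le1$.

### 3.3. The two signals.

Given four sequences $y,a^0,a^1,a^2$, define

$$\bar a=\frac{a^0+a^1+a^2}3,\qquad e=y-Q\bar a,\qquad\xi_k=(e_{k-1},e_{k-2}),$$

$$w=\sum_{i=0}^2W^ia^i=AQ\bar a+AB\,\frac{a^1-a^0}\delta+D\,\frac{a^2-a^0}\delta.\tag{6}$$

Let $E_k^t\in\Re^4$ be the vector with components

$$E_k^t(j)=\big((S_{t-20jT}-S_t)e\big)_k,\qquad j=1,\dots,4 .$$

It will read a configuration whose writing began about $t$ steps before time $k$.

*The clock.* Since $\theta/\pi$ is irrational, we can find an integer $q$ such that the fractional part of $q\theta/(2\pi)$ is $1/\tau$, with $100T<\tau<100T+1$. Consider the ellipse of points $(\cos(\varphi-\theta),\cos(\varphi-2\theta))$. Assign to such a point the *reading* $\tau q\varphi/(2\pi)$ modulo $\tau$. If $e_k=\cos(k\theta+\varphi)$, then the reading of $\xi_k$ is $k$ plus a constant, and the constant is zero when $\varphi=0$.

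Choose nonnegative formulas $G_{-5},\dots,G_{85}$ and $G$ on $\Re^2$ as follows.

- $G_j=0$ near the points whose reading is within $T/2$ of $jT$, and $G_j\ge1$ near those whose reading is at distance at least $T$ from $jT$.
- $G\ge1$ near the points whose reading is within 1 of 0, and $G=0$ near those whose reading is at distance at least $T$ from 0.

In each case two disjoint finite unions of closed arcs are to be separated. Cover the one on which the formula must vanish by the interiors of finitely many rational cones that miss the other, apply (F1), and scale. This is effective, since the endpoints of the arcs are computable. We take $\epsilon\le1/4$ so small that "near" includes all points within sup-norm distance $16\epsilon^2$.

*The signal $v$.* Write $\operatorname{clip}(x,c)=\max(-c,\min(x,c))$, let $|\xi|$ be the sup-norm, and put $f_0=0$. Define

$$v_k=\operatorname{clip}\Big(\min_{0\le j\le4,\ |i|\le5}\Big[f_j\big(E_k^{(100+20j+i)T}\big)+\epsilon G_{20j+i}(\xi_k)\Big],\ \epsilon^2|\xi_k|\Big).\tag{7}$$

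*The test.* Abbreviate $E_k=E_k^{100T}$ and let

$$\zeta_k=E_k+\mathrm i\,(E_{k-1}-E_k\cos\theta)/\sin\theta .$$

If $E_{k'}=x\cos k'\theta$ for $k'=k-1,k$, then $\zeta_k=\omega^kx$. We say that time $k$ *passes* if, for some $l$,

(i) $\operatorname{Re}\zeta_k$ and $\operatorname{Im}\zeta_k$ are real multiples of points of $K_l$;

(ii) $\zeta_{k+t}=\omega^t\Phi_l\zeta_k$ for $t=100T$ and $t=100T+1$;

(iii) $\max(|E_k(1)|,|E_{k-1}(1)|)\ge\epsilon^4|\xi_k|$.

Once imaginary parts are divided by $\sin\theta$, these conditions describe a finite union of rational polyhedral cones in finitely many values of $e$. By (F1) there is a formula $\chi_k\ge0$ that vanishes exactly when $k$ passes. Let $\pi_k$ be a positive rational multiple of

$$\min\big(\chi_{k-101T},\,G(\xi_{k-101T})\big),$$

scaled so that its size, as a formula in $y,a^0,a^1,a^2$, is at most 1.

*The signal $s$.* Define

$$\eta=e-Bv,\qquad s_k=(B\eta)_k-\operatorname{clip}\big((B\eta)_k,\ 2|(ABy-Bw)_k|+\pi_k\big).\tag{8}$$

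Both $v_k$ and $s_k$ are formulas, independent of $k$, in the values of $y,a^0,a^1,a^2$ at the times $k-300T,\dots,k-1$. Each of the filters $Q$, $W^i$, $S_t$, $B$, and $AB$ has $|\cdot|_1\le8$. For small $\epsilon$, the terms of (7) that carry a factor $\epsilon$ or $\epsilon^2$ have total size at most 1. So the sizes of $v_k$ and $s_k$ sum to at most

$$M=C\big(1+\max_j\operatorname{size}(f_j)\big).$$

This is our choice of $M$. It does not depend on $\gamma_0$, $T$, or $\epsilon$, so the parameters can be chosen in the stated order.

### 3.4. States and controls.

There are five principal states, $n,b,d_0,d_1,d_2$. Each principal state $\sigma$ is the end of a deterministic path

$$\sigma[300T]\to\dots\to\sigma[2]\to\sigma[1]=\sigma .$$

All costs are zero, so $(h^*,\lambda^*)=0$. We identify

$$y_k=-h^k(b),\qquad a_k^i=h^k(d_i).$$

State $b$ stays at $b$ with probability $\beta$ and otherwise moves to $n$.

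State $n$ moves to $b[3T]$ with probability $\beta^{3T}$. For $1\le t\le3T$, it moves to $d_i[t]$ with probability $W_t^i$ and to $n[t]$ with probability $\beta^{t-1}/T-W_t$. The last numbers are positive, since $\beta^{3T}\ge1/64>2\kappa$. In particular $p_{nn}>0$.

To define the controls, use (F2) to write $v_k=\phi_1-\psi_1$ and $s_k=\phi_2-\psi_2$. Put

$$\Psi_0=\psi_1+\psi_2,\qquad\Psi_1=\phi_1+\psi_2,\qquad\Psi_2=\psi_1+\phi_2 .$$

Each $\Psi_i$ is a minimum of linear forms $\sum_{\sigma\ne n,\,t}u_{\sigma t}h^{k-t}(\sigma)$, where $|u_{\sigma t}|\le M_{\sigma t}$ and $\sum M_{\sigma t}\le M$. Each form in $\Psi_i$ gives a control at $d_i$. This control moves to $\sigma[t]$ with probability $\delta(M_{\sigma t}+u_{\sigma t})$, and to $n[t]$ with probability $\delta\sum_\sigma(M_{\sigma t}-u_{\sigma t})$. The remaining probability, which is at least $1/2$, is added to the transition to $n$.

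From every state, the next principal state is reached within $300T$ steps. From $d_i$, that state is $n$ with probability at least $1/2$. From $b$, the expected time to reach $n$ is $T$. Hence Assumption 1 holds and $T\le\overline N\le900T$, which proves (3).

We now write out the iteration. Equation (1) at $b$ says that $\lambda^k=y_{k+1}-\beta y_k$. Consequently

$$Y_k^t:=\lambda^{k-1}+\dots+\lambda^{k-t}=y_k-y_{k-t}+\frac{y_{k-1}+\dots+y_{k-t}}T.\tag{9}$$

A move to $\sigma[t]$ contributes $h^{k-t}(\sigma)-Y_k^t$ to an iterate at time $k$, the first term being absent if $\sigma=n$. Thus

$$a_k^i=\delta\Psi_i+\delta\sum_{\sigma\ne n,\,t}M_{\sigma t}h^{k-t}(\sigma)-\sum_t\bar p_tY_k^t,\tag{10}$$

where the probability vector $\bar p$ depends neither on $i$ nor on the control. In particular,

$$a^1-a^0=\delta v,\qquad a^2-a^0=\delta s.\tag{11}$$

Comparing the equation at $n$ with the equation at $b$ iterated $3T$ times gives $h^k(n)=w_k-y_k$. So (2) becomes

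$$Zy=\gamma(w-y).\tag{12}$$

Conversely, let $y,a^0,a^1,a^2$ be sequences that satisfy (10) and (12) for all large $k$. Define $\lambda^k$ and $h^k(n)$ by the relations above, and define $h^k$ on the paths by (1). The result satisfies (1)–(2) for all large $k$.

## 4. Convergence analysis.

Fix $\gamma\in(0,2]$ and put

$$\rho=\frac\gamma{\gamma_0},\qquad\nu=\min(1,2|\rho-1|),\qquad P=\frac\gamma{\gamma+Z},\qquad H=\frac{z^{-1}-z}{2T(\gamma+Z)} .$$

The polynomial $z(\gamma+Z)=1-(1+\beta-\gamma)z+\beta z^2$ has no zero in the closed unit disk, because $0<\gamma<2(1+\beta)$. So $P$, $PA$, and $H$ are power series in $z$ with geometrically decaying coefficients.

PROPOSITION 6. *On the unit circle,*

$$|PD|\le\min(\rho,C),\qquad|(PA-1)Q|\le C\kappa\nu,\qquad|(PA-1)B|\le CT\nu/\gamma_0 .$$

*If $\gamma=\gamma_0$, then $H(\omega)=1$ and $|H|^2+|R|^2/144\le1$ on the unit circle.*

*Proof.* For $z=\exp(\mathrm i\varphi)$,

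$$\gamma+Z=\big[\gamma-(1+\beta)(1-\cos\varphi)\big]-\frac{\mathrm i\sin\varphi}T.\tag{13}$$

The numerator $(z^{-1}-z)/(2T)$ of $H$ is the imaginary term in (13). So $|H|\le1$, and $|PD|=\rho|HB|\le\rho$. If $\gamma=\gamma_0$, the bracket in (13) equals $(1+\beta)R/2$. Since $|\gamma+Z|\le6$, the last assertion follows.

Let $x=T|1-z|$. If the bracket has absolute value at least $\gamma/8$, then $|P|\le8$. Otherwise $1-\cos\varphi\le3/2$ and $\gamma\le3(1-\cos\varphi)$, so that $|P|\le3T|\tan(\varphi/2)|\le3x$. In all cases

$$|P|\le8(1+x).$$

By (5), it follows that $|PD|\le8\big(|D|_1+T|(1-z)D|_1\big)\le C$.

Next, $|Q|\le\kappa\min(1,8/x^3)$ and $|A|\le1+x(x+1)/\Lambda^2$. Hence $|PQ|\le C\kappa$ and $|PAQ|\le C\kappa$. The latter gives the second bound when $\nu=1$. The case $\nu<1$ and the third bound follow from the identity

$$PA-1=(\rho-1)(1-P),$$

together with $|\rho-1|\le2\nu/\gamma_0$. □

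Call a trajectory $X^k=(h^k,\lambda^k)$ *backward bounded* if it is defined for all integers $k$ and is bounded for $k\le0$.

PROPOSITION 7. *Suppose that the costs are zero and that every backward bounded trajectory is zero. Then* (1)–(2) *converges geometrically from every initial condition.*

*Proof.* The iteration mapping is continuous and positively homogeneous. We claim that for some $m$, every trajectory satisfies $|X^m|\le\frac12\max_{0\le k\le m}|X^k|$. Otherwise, take a counterexample for each $m$, scale it so that the maximum is 1, and shift time $m$ to 0. A diagonal subsequence then converges to a backward bounded trajectory with $|X^0|\ge1/2$, a contradiction. By the claim, the maximum of $|X^k|$ over successive blocks of $m$ iterations is at least halved from each block to the next. □

### 4.1. Proof of Proposition 1(a).

Consider a backward bounded trajectory. For $r>1$ close to 1, write

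$$\|x\|^2=\sum_{k\le0}r^{2k}x_k^2 .$$

If $U$ is a power series that converges in a disk of radius greater than $r$, Parseval's identity gives $\|Ux\|\le\max_{|z|=r}|U(z)|\,\|x\|$.

Take $r^{300T}\le3/2$. From (9), (10), and $2\delta M=1/2$,

$$\max_i\|a^i\|\le\tfrac34\max_i\|a^i\|+C\|y\| .$$

Hence $\|a^i\|\le C\|y\|$, and so $\|Q\bar a\|+\|w\|\le C\kappa\|y\|$. The clipping in (7) gives $\|v\|\le C\epsilon^2\|y\|$. We require $\epsilon^2T/\gamma_0\le\kappa$. Since $y-\eta=Q\bar a+Bv$, for small $\kappa$ we obtain

$$\|y\|\le2\|\eta\|,\qquad\|\eta-y+w\|\le C\kappa\|\eta\|.\tag{14}$$

If $\|\eta\|=0$, then $y$ and the $a^i$ vanish for $k\le0$, and the whole trajectory is zero.

Equation (12) gives $y=Pw$. By (6) and (11), $w=A(Q\bar a+Bv)+Ds$. Therefore

$$\eta=PDs+(PA-1)(Q\bar a+Bv).\tag{15}$$

Equation (12) also gives

$$Ay-w=(\rho-1)(w-y).\tag{16}$$

This is how the signal $s$ detects the stepsize. By (8) and (16), at every time,

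$$|s|\le\big(|B\eta|-\nu|B(y-w)|\big)^+\le(1-\nu)|B\eta|+\nu|B(\eta-y+w)| .$$

Combining this with (14), (15), and Proposition 6, we find that as $r\downarrow1$,

$$\|\eta\|\le\big[\min(\rho,C)(1-\nu+C\kappa\nu)+C\kappa\nu+o(1)\big]\,\|\eta\| .$$

Now let $\gamma\ne\gamma_0$, so that $\nu>0$. If $\nu<1$, then $\rho\le1+\nu/2$, and the bracket is at most $1-\nu/2+C\kappa\nu+o(1)$. If $\nu=1$, it is at most $C\kappa+o(1)$. For a sufficiently small absolute constant $\kappa$, the bracket is thus less than 1 when $r$ is close to 1. So $\|\eta\|=0$, and Proposition 7 applies. □

### 4.2. Proof of Proposition 1(b).

Let $\gamma=\gamma_0$, and suppose that there is a nonzero backward bounded trajectory. By Propositions 4 and 7, it suffices to produce a run.

Equation (15) now reads $\eta=HBs$. Since $|s_k|\le|(B\eta)_k|$, the numbers

$$\Delta_k=\big[(B\eta)_k^2-s_k^2\big]+(zRs)_k^2/144$$

are sums of two nonnegative terms. By Proposition 6, $|HB^2|^2+|zR|^2/144\le1+O(r-1)$ on $|z|=r$. Parseval's identity gives $\sum_{k\le0}r^{2k}\Delta_k\le O(r-1)\|s\|^2$. Letting $r\downarrow1$, we obtain

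$$\sum_{k\le0}\Delta_k\le C'\limsup_{k\to-\infty}s_k^2<\infty,\tag{17}$$

where $C'$ depends on the problem.

The upper limit in (17) is positive. Otherwise $s$ would be a tone on $k\le0$ that tends to zero. Then $s$ and $\eta$ would vanish for $k\le0$, and by (14) the trajectory would be zero.

Shift the trajectory along times tending to $-\infty$ at which $|s_k|$ stays away from zero, and pass to a limit. By (17), we obtain a trajectory that is bounded on all of $\mathbb Z$, with $\Delta\equiv0$ and $s\not\equiv0$. We work with this trajectory from now on.

Its signal $s$ is a tone, and after scaling, $s_k=\cos(k\theta+\varphi)$. Since $H(\omega)=B(\omega)=1$, we have $\eta=B\eta=s$. By (8), $\pi_k=0$ whenever $s_k\ne0$. As $\theta/\pi$ is irrational, this covers all but at most one $k$.

From $e=\eta+Bv$ and (7) we get $\sup|e|\le1+8\epsilon^2\sup|e|$. Hence $\sup|e|\le2$ and $\sup|e-\eta|\le16\epsilon^2$. Call $k$ *marked* if the reading of $(\eta_{k-1},\eta_{k-2})$ is within 1 of 0. For marked $k$ we have $G(\xi_k)\ge1$, so every sufficiently large marked time passes.

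Advancing time by $100T$ changes the reading by an amount in $(-1,0)$, and advancing it by $100T+1$ changes the reading by an amount in $(0,1)$. So if $k$ is marked, one of $k+100T$ and $k+100T+1$ is marked. We obtain marked passing times $k_0<k_1<\cdots$ whose gaps all have one of these two values.

Let $l_m$ be an index with which $k_m$ passes. Since $\xi_{k_m}\ne0$, condition (iii) gives $\zeta_{k_m}(1)\ne0$. Define

$$x^m=\operatorname{Re}\big(\zeta_{k_m}/\zeta_{k_m}(1)\big).$$

By (i), $\zeta_{k_m}=t'x'+\mathrm it''x''$ with $t',t''$ real and $x',x''\in K_{l_m}$. Therefore

$$x^m=\frac{t'^2x'+t''^2x''}{t'^2+t''^2}\in K_{l_m}.$$

The matrix $\Phi_{l_m}$ is real and preserves the first coordinate, so (ii) gives $x^{m+1}=\Phi_{l_m}x^m$. This is a run. □

### 4.3. Proof of Proposition 1(c).

Let $x^0,x^1,\dots$ be a run. Put $x^m(0)=0$ and $c_k=\cos k\theta$. For $m\ge0$ and $0\le j\le4$, let *slot* $(m,j)$ be the set of integers $k$ with $|k-m\tau-20jT|\le5T$. We first construct sequences $v$ and $e=c+Bv$ such that

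$$v_k=\epsilon^3c_kx^m(j)\qquad\text{for }k\text{ in slot }(m,j).\tag{18}$$

For $k\le90T$, define $v_k$ by (18) on the slots $(0,j)$ and as zero elsewhere. For $k>90T$, define it by (7), which involves only earlier values of $e$. For small $\epsilon$, induction gives $|v_k|\le2\epsilon^2$ and $|e_k-c_k|\le16\epsilon^2$ for all $k$. Since the filters $S_t$ preserve $c$, it follows that $|E_k^t|\le C\epsilon^2$.

The filter $S_tB$ preserves tones and is supported in $[t,t+3T]$. So if (18) holds on the five slots with first index $m$, then

$$E_k^t=\epsilon^3c_kx^m\qquad\text{whenever }|k-t-m\tau|\le2T.\tag{19}$$

We prove (18) by induction on $m$. Let $k$ be in slot $(m,j)$ with $m\ge1$, and consider the term with indices $(j',i)$ in the minimum in (7). There are two cases.

(1) The distance from $k$ to $(20j'+i)T$ modulo $\tau$ is less than $T$. Then $j'=j$, and (19) applies with $m-1$ in place of $m$ and $t=(100+20j+i)T$. By Proposition 4, the term equals

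$$\epsilon^3c_kx^m(j)+\epsilon G_{20j+i}(\xi_k).$$

The second summand is nonnegative. It is zero for at least one $i$, because for some $i$ the distance is at most $T/2$.

(2) The distance is at least $T$. Then the term is at least $\epsilon-CM\epsilon^2$, which exceeds $\epsilon^3|x^m|$ for small $\epsilon$.

The minimum is therefore $\epsilon^3c_kx^m(j)$. The clipping is inactive for small $\epsilon$, since $\xi_k$ is within $16\epsilon^2$ of a fixed ellipse that avoids the origin. This proves (18). The boxes are bounded, so the restrictions on $\epsilon$ do not depend on the run.

Next we check the test. For large $k$, either $G(\xi_k)=0$ or $|k-m\tau|<T$ for some $m\ge1$. In the second case, (19) gives

$$\zeta_k=\epsilon^3\omega^kx^{m-1},\qquad\zeta_{k+t}=\epsilon^3\omega^{k+t}x^m\quad(t=100T,\ 100T+1).$$

So (i) and (ii) hold. Condition (iii) holds for small $\epsilon$, because $\max(|c_k|,|c_{k-1}|)$ is bounded away from zero. Thus there is $k_1>100T$ such that $\pi_k=0$ for all $k\ge k_1$.

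It remains to turn these signals into a trajectory. For $k<k_1$, set

$$(a_k^0,a_k^1,a_k^2)=(0,\ \delta v_k,\ \delta c_k).$$

Set $y_k=e_k+(Q\bar a)_k$ for all $k$, and define $a_k^i$ by (10) for $k\ge k_1$. This recursion is well defined, because $(Q\bar a)_k$ involves only times before $k$. By construction, $y-Q\bar a$ is the sequence $e$ above, so $a^1-a^0=\delta v$ at all times.

We claim that $a^2-a^0=\delta c$ at all times. Suppose that this holds before some time $k\ge k_1$. By (4) and $Bc=c$, we have $Dc=Ac$. So (6) gives

$$w=A(Q\bar a+Bv+c)=Ay$$

before time $k$. The second argument of the clipping in (8) is then zero at time $k$. Hence $s_k=(B\eta)_k=c_k$, and (10) gives the claim at time $k$.

Thus $w=Ay$ at all times, which is (12) with $\gamma=\gamma_0$. By section 3.4 we obtain, for large $k$, a trajectory of (1)–(2) with

$$h^k(d_2)-h^k(d_0)=\delta\cos k\theta .$$

If $\lambda^k$ converged, then $h^k$ would converge, because $F$ is a contraction. So $\lambda^k$ does not converge. □

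## 5. The Gauss–Seidel version.

In the Gauss–Seidel version [Ber98, eqs. (43)–(46)], the states are processed in increasing order, and the update of $h(i)$ in (1) uses $h^{k+1}(j)$ for $j<i$. The update (2) is unchanged. Admissibility and stepsize rules are defined as before.

PROPOSITION 8. *Proposition* 1, *apart from the property $p_{nn}>0$, and Proposition* 2 *hold for the Gauss–Seidel version when $(0,2]$ is replaced by $(0,1]$.*

*Proof.* Given $\gamma_0\in(0,1]$, take the problem of Proposition 1 for $2\gamma_0$, and let $F$ be its mapping. Add states $1',\dots,n'$, placed before all the original states in the order of updating. Replace each transition $i\to j$ by a transition $i\to j'$ with the same probability, and let $j'$ move to $j$ with probability 1. Costs remain zero.

A Gauss–Seidel sweep first gives $h^{k+1}(j')=h^k(j)-\lambda^k$ for $j<n$, and $h^{k+1}(n')=-\lambda^k$. It then gives

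$$h^{k+1}(i)=F_i(h^k)-2\lambda^k,\qquad i=1,\dots,n .$$

So $(h^k(1),\dots,h^k(n),2\lambda^k)$ follows (1)–(2) with stepsize $2\gamma$, and it determines the remaining components. Assumption 1 is preserved. The new largest expected hitting time lies in $[2\overline N,2\overline N+1]$, so (3) holds with $3C_{\mathcal M}$ in place of $C_{\mathcal M}$. The proof of Proposition 2 now applies without change. □

## 6. Conclusions.

The convergence theorem of [Ber98] guarantees an interval of admissible stepsizes. We have shown that the longest such interval can be ended, at any rational point of $(0,2]$, by a single inadmissible stepsize whose presence is undecidable. As a result, every computable threshold for (1)–(2) is too small by a factor $\overline N^{2-o(1)}$ on some problems. Within the range $(0,2]$, a loss of $O(\overline N^2)$ is achievable on all problems.

These results concern constant stepsizes, exact arithmetic, and convergence from all real initial conditions. We make no claim about the adaptive stepsize rules or the projection on error bounds used in the experiments of [Ber98]. The inadmissible stepsize in our examples is isolated, and we do not know whether the threshold can be approximated if a set of exceptional stepsizes of measure zero is tolerated.
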